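\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Dc}{\mathcal D_c}

\title{\LARGE\bf A Direct Proof of the Data-Driven Quadratic\protect\\
Stabilization Test for a Known Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A data-driven stabilization test can be read as the sum of a Lyapunov
decrease and a fitting error. We use this reading to give a short,
self-contained proof of a theorem of Dinh, Nguyen, Peregudin, and Dogadin.
The theorem concerns discrete-time single-input single-output plants of
known order and delay, with energy-bounded equation error. When some model
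fits the data, common-quadratic stabilization of all such models forces full
regressor rank and is then equivalent to one linear matrix inequality (LMI).
Sufficiency follows from one test vector, and necessity from one maximum
over a compact set. No Petersen lemma or S-lemma is invoked, and no
ellipsoid parametrization, intermediate LMI, or zero-radius case is needed.
For a stabilizable fitted model we recover the exact error margin. The same
calculation proves their sufficient condition for an unknown constant delay,
given full rank for each retained candidate.
\end{abstract}

\section{Introduction}
A noisy record leaves infinitely many plants in play, and a robust
controller must stabilize all of them. For plants with a known input delay,
Dinh et al.~\cite[Thm.~1]{Dinh2026} reduce the common-quadratic version of
this requirement to one linear matrix inequality (LMI) in the raw data.
Their proof leaves the raw data to parametrize an ellipsoid, applies
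Petersen's lemma, and returns through two intermediate LMIs. This detour can
be avoided: the quadratic form of the final LMI already displays both the
stability condition and the data constraint.

Exact tests of this kind rest on matrix
S-lemmas~\cite{vanWaarde2022,vanWaarde2023} or on Petersen's
lemma~\cite{Petersen1987,Bisoffi2022}. For input--output histories, the
Slater condition of~\cite{vanWaarde2022} generally
fails~\cite{Steentjes2021}. Exact autoregressive tests are obtained
in~\cite{vanWaarde2024,Kaminaga2026}, again through matrix S-lemmas.
Lee~\cite[Lem.~B.10]{Lee2026} gives a recent elementary proof of Petersen's
lemma, based on an interval of admissible multipliers for each vector.
Inserting it into~\cite{Dinh2026} removes the citation but leaves every
reduction in place. Here we remove the reductions and construct the
multiplier in a few lines.

We give two proofs.
\begin{enumerate}
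\item For a known delay and a nonempty compatible set, we prove all
of~\cite[Thm.~1]{Dinh2026}: the necessity of full rank, the exact LMI under
that rank condition, and the margin for a stabilizable fitted model
(Theorem~\ref{thm:main}). The equivalence uses only an expansion of squares,
the extreme value theorem, and the parallelogram law.
\item For an unknown constant delay in a known interval, with full rank for
each retained candidate, we obtain the sufficient
condition~\cite[Thm.~3]{Dinh2026} and its exactness for a single candidate
(Theorem~\ref{thm:unknown}).
\end{enumerate}
Both statements belong to~\cite{Dinh2026}, and we keep its short arguments
for the rank and the margin. Our multiplier step proves an instance of the
classical strict S-lemma, which goes back to Finsler and Yakubovich;
see~\cite{Finsler1937,Yuan1990,Polik2007}. Its ingredients are classical as
well: extremal choices of a multiplier~\cite{Debreu1952,Hestenes1975}, and
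the fact that a local minimum of a quadratic is global. We claim no priority
for that step alone. The contribution is the shorter complete argument.

Throughout, $\col$ stacks vectors, $*$ marks blocks fixed by symmetry,
$\|\cdot\|$ is the Euclidean norm, and $\|x\|_Q^2=x^\T Qx$. The notation
$Q\succ0$ includes symmetry.

\section{Model, record, and history feedback}
We adopt the setting of~\cite{Dinh2026}. A scalar plant of undelayed order
$n\ge1$ and integer delay $d\ge0$ obeys $y(k)=\theta^\T\varphi_d(k)$, where
$\theta\in\R^{2n}$ is unknown and
\[
 \begin{split}
 \varphi_d(k)=\col\big(&-y(k-1),\ldots,-y(k-n),\\
 &u(k-d-1),\ldots,u(k-d-n)\big).
 \end{split}
\]

\subsection{Which models fit the record}
Arrange $T$ measured outputs in $Y\in\R^{1\times T}$ and their regressors in
$\Phi_d\in\R^{2n\times T}$, and put $H_d=\Phi_d\Phi_d^\T$. An equation-error
budget $\gamma$ defines the compatible set
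\begin{equation}\label{eq:set}
 \Sigma_d(\gamma)=\{\vartheta\in\R^{2n}:
 \|Y-\vartheta^\T\Phi_d\|^2\le\gamma\}.
\end{equation}
When $\rank\Phi_d=2n$, the squared residual has a unique minimizer
$\hat\theta_d$, with minimum $e_d^2$. In that case $\Sigma_d(\gamma)$ is
nonempty precisely for $\gamma\ge e_d^2$, and
$\Sigma_d(e_d^2)=\{\hat\theta_d\}$.

\subsection{What a certificate is}
The controller is $u(k)=K\zeta(k)$, where $\zeta(k)\in\R^m$ lists
$y(k-1),\ldots,y(k-p)$ and then $u(k-1),\ldots,u(k-q)$. Here $p\ge n$,
$q\ge n+d$, and $m=p+q$. Write $A_0=\diag(J_p,J_q)$, with $J_\ell$ the lower
shift matrix of order $\ell$. Let $e$ and $B$ be the first and $(p+1)$st
coordinate vectors, and let $S_d$ be the signed selection matrix with
$S_d\zeta=\varphi_d$. The model $\vartheta$ has closed-loop matrix
\begin{equation}\label{eq:closed}
 A_{d,K}(\vartheta)=A_0+BK+e\vartheta^\T S_d.
\end{equation}
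We need two features of this structure: $S_d$ has full row rank, and the
first row of~\eqref{eq:closed} is $\vartheta^\T S_d$.

A \emph{certificate} is a pair $(Q,K)$ with $Q\succ0$ and
\begin{equation}\label{eq:cert}
 Q-A_{d,K}(\vartheta)QA_{d,K}(\vartheta)^\T\succ0
 \quad\forall\,\vartheta\in\Sigma_d(\gamma).
\end{equation}
It makes $Q^{-1}$ a Lyapunov matrix for every compatible closed loop.

\section{Known delay: one identity, one maximum}
For symmetric $Q\in\R^{m\times m}$ and $Z\in\R^{1\times m}$, let
$\mathcal M_d(\gamma,Q,Z)$ denote the matrix
\[
 \begin{bmatrix}
 Q+(YY^\T-\gamma)ee^\T&A_0Q+BZ&eY\Phi_d^\T\\
 *&Q&-QS_d^\T\\
 *&*&H_d
 \end{bmatrix}.
\]
The test of~\cite{Dinh2026} asks for $(Q,Z)$ with
\begin{equation}\label{eq:lmi}
 Q\succ0,\qquad \mathcal M_d(\gamma,Q,Z)\succ0.
\end{equation}

\begin{theorem}[{\cite[Thm.~1]{Dinh2026}}]\label{thm:main}
Let $\Sigma_d(\gamma)$ be nonempty.

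(i) If a certificate exists, then $\rank\Phi_d=2n$.

(ii) If $\rank\Phi_d=2n$, a certificate exists exactly when~\eqref{eq:lmi}
is feasible. Each solution $(Q,Z)$ gives the certificate $(Q,ZQ^{-1})$. Each
certificate $(Q,K)$ gives a solution $(tQ,tKQ)$ for some $t>0$.

(iii) Let $\rank\Phi_d=2n$ and let $(A_0+e\hat\theta_d^\T S_d,B)$ be
stabilizable. Write $\Gamma_d$ for the supremum of the budgets
$\gamma\ge e_d^2$ at which~\eqref{eq:lmi} is feasible. The budgets with a
nonempty compatible set and a certificate form the interval
$[e_d^2,\Gamma_d)$.
\end{theorem}

\begin{proof}
(i) The $(1,1)$ entry of~\eqref{eq:cert} gives
$\|S_d^\T\vartheta\|_Q^2<e^\T Qe$, so $\Sigma_d(\gamma)$ is bounded. This
nonempty set is invariant under adding any $\eta$ with $\eta^\T\Phi_d=0$.
Hence every such $\eta$ is zero.

(ii) Fix $Q\succ0$ and $K$. Partition $v=\col(x,w,z)$ like $\mathcal M_d$,
and put $s=e^\T x$ and $a=(A_0+BK)^\T x-S_d^\T z$. Expanding the squares
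shows that, for every $t$,
\begin{equation}\label{eq:identity}
 v^\T\mathcal M_d(\gamma,tQ,tKQ)v=tf(v)+g(v),
\end{equation}
where
\[
 \begin{split}
 f(v)&=\|x\|_Q^2-\|a\|_Q^2+\|w+a\|_Q^2,\\
 g(v)&=\|sY+z^\T\Phi_d\|^2-\gamma s^2.
 \end{split}
\]
If $z=-s\vartheta$ and $A=A_{d,K}(\vartheta)$, then $a=A^\T x$, so
\begin{equation}\label{eq:model}
 \begin{split}
 f(v)&=x^\T(Q-AQA^\T)x+\|w+A^\T x\|_Q^2,\\
 g(v)&=s^2\big(\|Y-\vartheta^\T\Phi_d\|^2-\gamma\big).
 \end{split}
\end{equation}

\emph{From the LMI to a certificate.} Let $(Q,Z)$ solve~\eqref{eq:lmi}, and
take $K=ZQ^{-1}$ and $t=1$. For $\vartheta\in\Sigma_d(\gamma)$ and $x\ne0$,
choose $v=\col(x,-A^\T x,-s\vartheta)$. Then
$x^\T(Q-AQA^\T)x=f(v)>-g(v)\ge0$.

\emph{From a certificate to the LMI.} Let $(Q,K)$ be a certificate. Any
$v\ne0$ with $g(v)\le0$ has $z=-s\vartheta$ for some
$\vartheta\in\Sigma_d(\gamma)$. Indeed, if $s\ne0$, take $\vartheta=-z/s$.
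If $s=0$, full rank forces $z=0$, and any compatible $\vartheta$ serves. In
particular $(x,w)\ne0$, and~\eqref{eq:model} gives $f(v)>0$. Thus $g$ is
positive at every nonzero point of the closed cone
\[
 C=\{v:f(v)\le0\}.
\]
Also, $f$ takes negative values: choose $x=0$, $z\ne0$, $w=-a$.

The unit vectors of $C$ form a compact set. Pick $\varepsilon>0$ below the
minimum of $g$ on this set, and define $t>0$ by
\begin{equation}\label{eq:scale}
 \frac1t=\max_{v\in C,\ \|v\|=1}\ \frac{-f(v)}{g(v)-\varepsilon}.
\end{equation}
The quadratic form $h(v)=tf(v)+g(v)-\varepsilon\|v\|^2$ is then nonnegative
on $C$ and zero at a maximizer $v_*$. The maximum is positive, so
$f(v_*)<0$. For any vector $\xi$ and small $\tau>0$, both points
$v_*\pm\tau\xi$ therefore lie in $C$, and
\begin{equation}\label{eq:parallelogram}
 0\le h(v_*+\tau\xi)+h(v_*-\tau\xi)=2\tau^2h(\xi).
\end{equation}
By~\eqref{eq:identity}, this says
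$\mathcal M_d(\gamma,tQ,tKQ)\succeq\varepsilon I$.

(iii) At $\gamma=e_d^2$ the only compatible model is $\hat\theta_d$. A
stabilizing gain and its Lyapunov equation give a certificate,
so~\eqref{eq:lmi} is feasible by (ii). The budget enters $\mathcal M_d$ only
through $-\gamma ee^\T$. A solution therefore survives every decrease of
$\gamma$ and every sufficiently small increase. The feasible budgets in
$[e_d^2,\infty)$ thus form $[e_d^2,\Gamma_d)$, and (ii) finishes the proof.
\end{proof}

The two forms have a direct meaning. By~\eqref{eq:model}, $f$ measures
Lyapunov decrease and $g$ measures the excess of the residual over the
budget. Under a certificate, decrease can fail only where the data reject
the model. Formula~\eqref{eq:scale} enlarges $Q$ as far as that excess
permits, keeping a reserve $\varepsilon$. The limiting vector is interior to
$C$, and this is why an inequality imposed only on $C$ holds in every
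direction.

Table~\ref{tab:compare} compares the two proofs of (ii). The case split
in~\cite{Dinh2026} arises because its rescaling factor is proportional to
$\gamma-e_d^2$, which may vanish. Our interior point belongs to $\{f<0\}$,
which is nonempty for every record. A singleton compatible set thus needs no
special treatment, and part (ii) never uses the least-squares fit.

\begin{table}[t]
\centering
\caption{Steps used to prove Theorem~\ref{thm:main}(ii).}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in~\cite{Dinh2026} & Present proof\\
\midrule
Compatible set & Centering, $H_d^{-1/2}$ & Definition~\eqref{eq:set}\\
Multiplier & Petersen's lemma, cited
 & \eqref{eq:scale}--\eqref{eq:parallelogram}, proved\\
Block algebra & Repeated Schur steps & Identity~\eqref{eq:identity}\\
Intermediate LMIs & Two & None\\
Case $\gamma=e_d^2$ & Separate argument & Included\\
\bottomrule
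\end{tabular}
\end{table}

\section{Unknown delay: the same test vector}
Now let the constant delay range over $\{d_{\min},\ldots,d_{\max}\}$. All
candidates share $Y$ and the memory $(p,q)=(n,n+d_{\max})$. Let
$\Dc(\gamma)$ consist of the candidates $j$ with
$\Sigma_j(\gamma)\ne\varnothing$. For a retained candidate of full rank, put
\[
 \begin{aligned}
 \rho_j&=\gamma-e_j^2,& R_j&=\sqrt{\rho_j}\,H_j^{-1/2},\\
 \hat A_j&=A_0+e\hat\theta_j^\T S_j,& E_j&=R_jS_j.
 \end{aligned}
\]
These centered quantities appear because the condition
in~\cite{Dinh2026} is stated with them. Its matrix is
\[
 \mathcal N_j=
 \begin{bmatrix}
 P_j-\lambda_jee^\T&\hat A_jF+BL&0\\
 *&F+F^\T-P_j&F^\T E_j^\T\\
 *&*&\lambda_jI_{2n}
 \end{bmatrix},
\]
where $F\in\R^{m\times m}$ and $L\in\R^{1\times m}$ do not depend on $j$.
The slack $F$, and the substitution that removes it below, come
from~\cite{deOliveira1999}.

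\begin{theorem}[{\cite[Thm.~3]{Dinh2026}}]\label{thm:unknown}
Let $\Dc(\gamma)$ be nonempty, with $\rank\Phi_j=2n$ for all its members. If
$P_j\succ0$, $\lambda_j>0$, and $\mathcal N_j\succ0$ for every
$j\in\Dc(\gamma)$, then $F$ is invertible and $(P_j,LF^{-1})$ is a
certificate for each $\Sigma_j(\gamma)$. If $\Dc(\gamma)=\{j\}$, these
inequalities are feasible exactly when~\eqref{eq:lmi} is feasible for $d=j$.
\end{theorem}

\begin{proof}
We suppress $j$ on the matrices and on $\lambda_j,\rho_j,\hat\theta_j$. The
least-squares residual is orthogonal to the rows of $\Phi$, so
\begin{equation}\label{eq:pythagoras}
 \|sY+z^\T\Phi\|^2=s^2e_j^2+\|z+s\hat\theta\|_H^2.
\end{equation}
Hence every compatible model is $\vartheta=\hat\theta+R\delta$ for some
$\|\delta\|\le1$.

Since $F+F^\T\succ P\succ0$, the kernel of $F$ is trivial. Put $K=LF^{-1}$.
For $v=\col(x,w,z)$, write $s=e^\T x$ and $b=(\hat A+BK)^\T x+E^\T z$. Then
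\begin{equation}\label{eq:dilated}
 \begin{split}
 v^\T\mathcal Nv={}&\|x\|_P^2-\|w\|_P^2+2(w+b)^\T Fw\\
 &+\lambda(\|z\|^2-s^2).
 \end{split}
\end{equation}
Take $x\ne0$, $z=s\delta$, and $w=-b$. Now $b=A^\T x$ with
$A=A_{j,K}(\vartheta)$, and we obtain
\[
 x^\T(P-APA^\T)x>\lambda s^2(1-\|\delta\|^2)\ge0.
\]
Thus $(P,K)$ is a certificate, and Theorem~\ref{thm:main} makes
\eqref{eq:lmi} feasible for $d=j$.

Conversely, let $(Q,Z)$ solve~\eqref{eq:lmi} for the only candidate. It
remains a solution at some $\gamma'>\gamma$. Set $F=P=Q$, $L=Z$, and
$\lambda=\gamma'-e_j^2>\rho$. For $v'=\col(x,w,-s\hat\theta-Rz)$, the vector
$a$ in~\eqref{eq:identity} equals $b$. Comparing~\eqref{eq:identity},
\eqref{eq:pythagoras}, and~\eqref{eq:dilated} gives
\[
 v^\T\mathcal Nv=(v')^\T\mathcal M_j(\gamma',Q,Z)v'
 +(\lambda-\rho)\|z\|^2.
\]
This is positive for $v\ne0$, since then $z\ne0$ or $v'\ne0$.
\end{proof}

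With several candidates, only sufficiency is asserted. The Lyapunov matrix
depends on $j$, so the conclusion concerns constant delays only.

\section{A worked example}
The rescaling in Theorem~\ref{thm:main}(ii) cannot be omitted. Take $n=d=1$,
$(p,q)=(1,2)$, $\Phi_1=I_2$, and $Y=[0\ \ 1]$. With
$\vartheta=\col(\alpha,\beta)$ and $\gamma\ge0$, the compatible set is the
disk $\alpha^2+(\beta-1)^2\le\gamma$. For $K=0$ and $Q=\diag(6,1,2)$, the
matrix in~\eqref{eq:cert} is $\diag(6-6\alpha^2-2\beta^2,1,1)$. Wherever it
fails to be positive definite,
\[
 \alpha^2+(\beta-1)^2\ge\tfrac12+\tfrac23\big(\beta-\tfrac32\big)^2
 \ge\tfrac12,
\]
with equality at $(\alpha,\beta)=(1/2,3/2)$. This pair is therefore a
certificate exactly for $\gamma<1/2$.

On the LMI side, $a=\col(z_1,x_3,-z_2)$ and
\[
 \begin{split}
 tf+g={}&t\big(x_2^2+x_3^2+\|w+a\|_Q^2\big)+(1-6t)z_1^2\\
 &+(1-2t)z_2^2+2sz_2+(1+6t-\gamma)s^2.
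 \end{split}
\]
This form is positive definite exactly when
\[
 0<t<\tfrac16,\qquad \gamma<1+6t-\frac1{1-2t}.
\]
The last bound increases from $0$ to $1/2$ over this range of $t$. Scaling
thus recovers every budget certified by $(Q,K)$, including $\gamma=0$,
although the unscaled choice $t=1$ is never feasible.

\section{Conclusion}
For a known delay, full-rank data, and a nonempty compatible set, the exact
test of Dinh et al.\ follows from one identity for its quadratic form. A
test vector turns an LMI solution into a certificate, and a compact maximum
supplies the scale in the other direction. The same substitution proves
their sufficient condition for several retained constant delays.

\end{document}
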